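# Dynamic Discounted Counterfactual Regret Minimization: A Counterexample and a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Discounted CFR (DDCFR) solves imperfect-information games while changing its discounting weights at runtime. Its convergence theorem (Xu et al., 2024a, Theorem 1) promises exploitability $O(1/\sqrt T)$ after $T$ iterations, even if positive regrets are halved on every iteration of the first half of the run. We show that **this theorem is false as stated**, so no proof at full strength exists. In a $4\times4$ matrix game, an admissible schedule leaves exploitability at least $1/4$ for every $T$. We then give a short, self-contained proof of the published bound, with a smaller leading constant, under either of two repairs. One keeps the output and limits the initial phase of heavy discounting to $O(\sqrt T)$ iterations, which is the largest possible order. The other keeps every hypothesis and starts averaging at $T/2$.

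## 1 Introduction

In an imperfect-information game, players act without seeing the whole state. The standard way to solve a two-player zero-sum game of this kind is counterfactual regret minimization (CFR) (Zinkevich et al., 2007), whose average strategy approaches a Nash equilibrium.

Practical solvers reduce the influence of early iterations. Discounted CFR (DCFR) (Brown & Sandholm, 2019) does so with three fixed exponents, which act on positive regrets, negative regrets and the average strategy. DDCFR (Xu et al., 2024a) lets a learned policy vary all three. Its convergence argument bounds the discounted regrets and then transfers that bound to the averaging weights. However, the transfer overlooks the positive regret that discounting erases.

We account for the erased regret directly. If iteration $t$ erases at most a $1/t$ fraction of a regret of size $O(\sqrt t)$, the loss is $O(1/\sqrt t)$, and everything else telescopes.

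Our contributions are the following: (i) We disprove the published theorem, under both simultaneous and alternating updates. (ii) We prove one inequality that covers every schedule the theorem admits, without invoking any earlier regret bound. (iii) We recover the published bound from it in two ways, and show that the $O(\sqrt T)$ limit on the initial phase has the optimal order.

## 2 Preliminary

### 2.1 Notations

We consider a finite two-player zero-sum **extensive-form game** with perfect recall. Player $i$ has **information sets** $\mathcal I_i$ and a **utility function** $u_i$ with values in an interval of length $\Delta$. We write $|\mathcal I|=|\mathcal I_1|+|\mathcal I_2|$, and $|\mathcal A|$ for the largest number of actions at an information set.

A **strategy** $\sigma_i$ plays action $a$ at $I$ with probability $\sigma_i(I,a)$. Under a profile $\sigma$, player $i$'s own **reach probability** of $I$ is $\pi_i^\sigma(I)$, and the **instantaneous regret** of $a$ is $r^\sigma(I,a)$. Appendix A defines both and verifies that

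$$|r^\sigma(I,a)|\le\Delta,\qquad \sum_a\sigma_i(I,a)\,r^\sigma(I,a)=0. \tag{1}$$

We use $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, coordinatewise for vectors.

### 2.2 Exploitability and Nash Equilibrium

Let $\sigma^*$ be a Nash equilibrium. The **exploitability** of $\sigma_i$ is $e_i(\sigma_i)=u_i(\sigma^*)-\min_{\sigma'_{-i}}u_i(\sigma_i,\sigma'_{-i})\ge0$. A profile is an **$\epsilon$-Nash equilibrium** if both exploitabilities are at most $\epsilon$. Since the game is zero-sum,

$$e_1(\sigma_1)+e_2(\sigma_2)=\max_{\sigma'}\big[u_1(\sigma_1',\sigma_2)-u_1(\sigma_1,\sigma_2')\big]. \tag{2}$$

### 2.3 Dynamic Discounted CFR

DDCFR stores a **cumulative regret** vector $R^t$ at each information set, starting from $R^0=0$. On iteration $t$, it plays $\sigma^t$ proportional to $R^{t-1,+}$, or uniformly if that vector is zero. With $r^t=r^{\sigma^t}$, it then sets

$$R^t=\lambda_tR^{t-1,+}-\mu_tR^{t-1,-}+r^t,\qquad \lambda_t=\frac{(t-1)^{\alpha_t}}{(t-1)^{\alpha_t}+1},\quad \mu_t=\frac{(t-1)^{\beta_t}}{(t-1)^{\beta_t}+1}. \tag{3}$$

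The factors at $t=1$ multiply zero, and we take $\lambda_1=\mu_1=0$. As in the published analysis, the players update simultaneously. Alternating updates appear only in Appendix E.

For weights $p_1,\dots,p_T\ge0$ summing to one, the **weighted average strategy** is

$$\bar\sigma_i(I,a)=\frac{\sum_tp_t\,\pi_i^{\sigma^t}(I)\,\sigma_i^t(I,a)}{\sum_tp_t\,\pi_i^{\sigma^t}(I)}, \tag{4}$$

with an arbitrary distribution where the denominator vanishes. DDCFR multiplies its cumulative strategy by $(\frac{t-1}{t})^{\gamma_t}$ on iteration $t$. Its **output** is therefore (4) with

$$p_t=\frac{w_t}{\sum_kw_k},\qquad w_t=\prod_{k=t+1}^T\Big(\frac{k-1}{k}\Big)^{\gamma_k}.$$

When all $\gamma_k\in[0,5]$, the $w_t$ are non-decreasing and

$$(t/T)^5\le w_t\le w_T=1. \tag{5}$$

### 2.4 The Published Guarantee

**Published claim** (Xu et al., 2024a, Theorem 1). *Let $\alpha_t\in[0,5]$ for $t<T/2$ and $\alpha_t\in[1,5]$ for $t\ge T/2$. Let $\beta_t\in[-5,0]$ and $\gamma_t\in[0,5]$ throughout. Then the output of DDCFR is an $\epsilon_T$-Nash equilibrium, where*

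$$\epsilon_T=\frac{6|\mathcal I|\Delta}{\sqrt T}\Big(\frac83\sqrt{|\mathcal A|}+\frac2{\sqrt T}\Big)=|\mathcal I|\Delta\Big(16\sqrt{\frac{|\mathcal A|}{T}}+\frac{12}{T}\Big).$$

## 3 Analyzing Dynamic Discounting Schemes

### 3.1 The Cost of Discounting

Our starting point is to solve (3) for the instantaneous regret:

$$r^t=(R^t-R^{t-1})+(1-\lambda_t)R^{t-1,+}-(1-\mu_t)R^{t-1,-}. \tag{6}$$

The first term telescopes, and the last can be dropped from an upper bound. The middle term is the erased positive regret. It is small when $\alpha_t\ge1$, because then $1-\lambda_t\le1/t$.

### 3.2 Theoretical Analysis

The following results hold for each individual run, so the exponents may be chosen adaptively by any policy.

**Theorem 1.** *Let $s\in\{0,\dots,T\}$. Run DDCFR for $T$ iterations with $\beta_t\le0$ for all $t$ and $\alpha_t\ge1$ for all $t>s$. For any weights $0\le p_1\le\dots\le p_T$ summing to one, the average (4) satisfies*

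$$e_1(\bar\sigma_1)+e_2(\bar\sigma_2)\le\Delta\sum_{t\le s}p_t+|\mathcal I|\Delta\Big(p_T\big(\sqrt{|\mathcal A|T}+2\big)+2\sqrt{\frac{|\mathcal A|}{T}}\Big).$$

Appendix B contains the proof. Two choices of weights give the two repairs (Appendix C).

**Corollary 1.**

*(a) Under the hypotheses of Theorem 1, if all $\gamma_t\in[0,5]$, the output of DDCFR is an $\epsilon$-Nash equilibrium with*

$$\epsilon=|\mathcal I|\Delta\Big(8\sqrt{\frac{|\mathcal A|}{T}}+\frac{12}{T}\Big)+\frac{\Delta s}{T}.$$

*In particular, the published bound $\epsilon_T$ holds whenever $s\le8|\mathcal I|\sqrt{|\mathcal A|T}$.*

*(b) Under exactly the hypotheses of the published claim, the $w_t$-weighted average of the iterations $t\ge T/2$ is an $\epsilon$-Nash equilibrium with*

$$\epsilon=|\mathcal I|\Delta\Big(9\sqrt{\frac{|\mathcal A|}{T}}+\frac{14}{T}\Big)\le\epsilon_T.$$

### 3.3 Comparison to the Published Argument

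The argument of Xu et al. (2024a) follows that of Brown & Sandholm (2019). It uses five lemmas, a second sequence of weights built from the $\alpha_t$, a bound for weighted regret matching, and auxiliary regret-like values. Our proof needs none of the last three. It bounds the stored vector $R^t$ on both sides and sums (6) once.

Equation (6) also locates the error. The published argument invokes Lemma 1 of Brown & Sandholm (2019), which reweights a sequence given bounds on its partial sums. The sequence to be reweighted is $r^t$, but the bounds supplied are those of $R^t$, which is not $\sum_{k\le t}r^k$. In the example below, one action has $R^s\le2$ while $\sum_{t\le s}r^t\ge s/2$.

## 4 Counterexample

### 4.1 Setup

Both players have actions $0,1,2,3$, and player 1 receives

$$M=\begin{pmatrix}0&1&1&1\\-1&0&-100&200\\-1&100&0&-100\\-1&-200&100&0\end{pmatrix}.$$

Actions $1,2,3$ form a rock-paper-scissors game with high stakes. Action $0$ beats each of them by one unit and is the equilibrium strategy. When regrets are repeatedly halved, this small advantage never accumulates enough to displace the other actions.

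**Theorem 2.** *Let $0\le s<T$, and run DDCFR on $M$ with $\alpha_t=\beta_t=0$ for $t\le s$. For any later exponents and any averaging weights, both players have*

$$e_i(\bar\sigma_i)\ge\frac12\sum_{t\le s+1}p_t.$$

The proof is given in Appendix D.

### 4.2 Comparison to the Published Bound

**The claim fails.** Take $\alpha_t=0$ for $t<T/2$, $\alpha_t=1$ for $t\ge T/2$, and $\beta_t=\gamma_t=0$ throughout. This schedule is admissible. Theorem 2 with $s=\lceil T/2\rceil-1$ gives $e_i(\bar\sigma_i)\ge1/4$ for every $T$. On the other hand, $|\mathcal I|=2$, $|\mathcal A|=4$ and $\Delta=400$, so

$$\epsilon_T=\frac{25600}{\sqrt T}+\frac{9600}{T}<\frac14\qquad\text{for }T\ge2\cdot10^{10}.$$

No change of constants can restore the claim.

**The choice of $\gamma_t$ does not help.** For any $\gamma_t\in[0,5]$, (5) gives $\sum_{t\le\lceil T/2\rceil}p_t\ge\int_0^{1/2}x^5\,dx=1/384$. The exploitability thus stays at least $1/768$.

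**The order $\sqrt T$ is optimal.** With $\gamma_t=0$, Theorem 2 gives exploitability at least $s/(2T)$. An $O(1/\sqrt T)$ guarantee for all schedules in Corollary 1(a) therefore requires $s=O(\sqrt T)$.

## 5 Conclusion

The DDCFR convergence theorem fails because heavily discounted iterations can carry a constant share of the average. Its bound holds once those iterations are limited to $O(\sqrt T)$ as in Corollary 1(a), or are left out of the average. Both repairs follow from summing the update rule. These findings concern the worst-case guarantee and do not contradict the experiments reported for DDCFR.

## A Reach Probabilities and Instantaneous Regrets

For a history $h$, let $\pi_i^\sigma(h)$ be the product of player $i$'s action probabilities along $h$. Let $\pi_{-i}^\sigma(h)$ be the corresponding product for the opponent and chance. By perfect recall, $\pi_i^\sigma(h)$ has a common value $\pi_i^\sigma(I)$ on each $I\in\mathcal I_i$.

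Let $V_i^\sigma(h)$ be player $i$'s expected utility when play continues from $h$ under $\sigma$. For $I\in\mathcal I_i$,

$$r^\sigma(I,a)=\sum_{h\in I}\pi_{-i}^\sigma(h)\big(V_i^\sigma(ha)-V_i^\sigma(h)\big).$$

The sum $\sum_{h\in I}\pi_{-i}^\sigma(h)$ is the probability of reaching $I$ when player $i$ takes the actions leading to it, so it is at most one. Together with $V_i^\sigma(h)=\sum_a\sigma_i(I,a)V_i^\sigma(ha)$, this gives (1).

## B Proof of Theorem 1

*Proof.* Put $L=\Delta\sqrt{|\mathcal A|}$ and fix an information set.

**Bounding the stored regret.** By (1) and the choice of $\sigma^t$, we have $\|r^t\|_2\le L$ and $\langle R^{t-1,+},r^t\rangle=0$. Since $\lambda_t\le1$ and $\mu_t\le\frac12$, the update (3) gives

$$\|R^{t,+}\|_2^2\le\|\lambda_tR^{t-1,+}+r^t\|_2^2\le\|R^{t-1,+}\|_2^2+L^2,\qquad R^{t,-}(a)\le\tfrac12R^{t-1,-}(a)+\Delta.$$

By induction, $-2\Delta\le R^t(a)\le L\sqrt t$ for every $t$ and $a$.

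**Summing the update.** Fix $a$, and put $q_t=R^t(a)+2\Delta\ge0$ and $p_0=0$. For $t>s$ we have $1-\lambda_t\le1/t$, so (6) gives $r^t(a)\le q_t-q_{t-1}+L/\sqrt t$. As $p_tq_{t-1}\ge p_{t-1}q_{t-1}$,

$$\sum_{t>s}p_tr^t(a)\le\sum_{t>s}(p_tq_t-p_{t-1}q_{t-1})+L\sum_{t=1}^T\frac{p_t}{\sqrt t}\le p_T\big(L\sqrt T+2\Delta\big)+\frac{2L}{\sqrt T}=:B. \tag{7}$$

The last step uses Chebyshev's sum inequality: $p_t$ is non-decreasing and $t^{-1/2}$ is decreasing, so $\sum_tp_tt^{-1/2}\le\frac1T\sum_tt^{-1/2}\le2/\sqrt T$.

**Passing to exploitability.** Let $\sigma'$ attain the maximum in (2) for $\bar\sigma$, and put $g_t=u_1(\sigma_1',\sigma_2^t)-u_1(\sigma_1^t,\sigma_2')\le\Delta$. By Lemma 1(a) below, $e_1(\bar\sigma_1)+e_2(\bar\sigma_2)=\sum_tp_tg_t$. The terms with $t\le s$ contribute at most $\Delta\sum_{t\le s}p_t$.

Adding Lemma 1(b) over the two players and using $u_1+u_2=0$ gives

$$g_t=\sum_{i=1,2}\ \sum_{I\in\mathcal I_i}\pi_i^{\sigma'}(I)\sum_a\sigma_i'(I,a)\,r^t(I,a).$$

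The coefficients are non-negative, do not depend on $t$, and sum to at most one at each $I$. By (7), the terms with $t>s$ contribute at most $|\mathcal I|B$. □

The last step used two standard identities that do not involve discounting. We prove them for completeness.

**Lemma 1.** *For any profiles $\sigma,\sigma'$ and either player $i$:*

*(a) $u_i(\sigma_i',\bar\sigma_{-i})=\sum_tp_t\,u_i(\sigma_i',\sigma_{-i}^t)$.*

*(b) $u_i(\sigma_i',\sigma_{-i})-u_i(\sigma)=\sum_{I\in\mathcal I_i}\pi_i^{\sigma'}(I)\sum_a\sigma_i'(I,a)\,r^\sigma(I,a)$.*

*Proof.* (a) Let $j$ be the opponent of $i$. The identity $\pi_j^{\bar\sigma}(h)=\sum_tp_t\pi_j^{\sigma^t}(h)$ holds at the root. Each move of $j$ preserves it by (4), and other moves change neither side. Expected utility is linear in the values of $\pi_j$ at terminal histories.

(b) Draw a play from $(\sigma_i',\sigma_{-i})$. The increments of $V_i^\sigma$ along it sum to the final utility minus $u_i(\sigma)$, so their expected sum is the left side. At histories of the opponent or chance, the increment has conditional mean zero. A history $h\in I\in\mathcal I_i$ contributes

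$$\pi_i^{\sigma'}(I)\,\pi_{-i}^\sigma(h)\sum_a\sigma_i'(I,a)\big(V_i^\sigma(ha)-V_i^\sigma(h)\big).$$

Summing over $h$ and $I$ gives the right side. □

## C Proof of Corollary 1

*Proof.* (a) By (5), $\sum_tw_t\ge T\int_0^1x^5\,dx=T/6$, so $p_T\le6/T$. Since the weights are non-decreasing, $\sum_{t\le s}p_t\le s/T$. Substitute both bounds into Theorem 1.

(b) Let $s=\lceil T/2\rceil-1$. Take $p_t=0$ for $t\le s$, and $p_t$ proportional to $w_t$ for $t>s$. These weights are non-decreasing. Moreover, $\sum_{t>s}w_t\ge T\int_{1/2}^1x^5\,dx=21T/128>T/7$, so $p_T\le7/T$. Theorem 1 gives the stated $\epsilon$, which is at most $\epsilon_T$ because $2/T\le7\sqrt{|\mathcal A|/T}$. □

## D Proof of Theorem 2

In this appendix, subscripts on vectors denote actions. Since $M^\top=-M$, both players have the same regret vector $R^t$ and strategy $x^t$ on every iteration. Also $x^\top Mx=0$ for all $x$, so $r^t=Mx^t$.

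*Proof.* We have $x_0^1=1/4$. By Lemma 2 below, $x_0^{t+1}=R_0^t/(R_0^t+P^t)\le1/2$ for $1\le t\le s$. The game has value zero, and a strategy $x$ loses $1-x_0$ against action $0$. Hence

$$e_i(\bar\sigma_i)\ge\sum_{t=1}^Tp_t(1-x_0^t)\ge\frac12\sum_{t\le s+1}p_t.\qquad\square$$

**Lemma 2.** *For $1\le t\le s$, we have $0\le R_0^t\le2$ and $P^t:=R_1^{t,+}+R_2^{t,+}+R_3^{t,+}\ge2$.*

*Proof.* On these iterations, $R^t=\frac12R^{t-1}+Mx^t$. Put $S^t=R_1^t+2R_2^t+R_3^t$. Reading off the rows of $M$,

$$R_0^t=\tfrac12R_0^{t-1}+1-x_0^t,\qquad S^t=\tfrac12S^{t-1}-4x_0^t.$$

Therefore $R_0^t\in[0,2]$ and $S^t\in[-8,0]$.

We prove $P^t\ge2$ by induction. It holds for $t=1$, since $R^1=\frac14(3,99,-1,-101)$. Suppose it holds for some $t<s$, and write $x=x^{t+1}$, so that $x_0\le\frac12$.

Among $R_1^t,R_2^t,R_3^t$, some entry is positive because $P^t\ge2$, and some entry is non-positive because $S^t\le0$. So there is a cyclic rotation $(a,b,c)$ of $(1,2,3)$ with $R_b^t>0\ge R_c^t$. Then $x_c=0$, so $x_a+x_b\ge\frac12$ and $x_a^2+x_b^2\ge\frac18$. With $m=M_{ba}\ge100$, we have

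$$(Mx)_b=mx_a-x_0,\qquad (Mx)_a=-mx_b-x_0.$$

Since $x$ is proportional to $R^{t,+}$ and $R_b^t>0$, we also have $x_aR_b^t\ge x_bR_a^t$. Using $x_0x_a\le\frac14$, we obtain

$$x_aR_b^{t+1}-x_bR_a^{t+1}\ge m(x_a^2+x_b^2)-x_0x_a\ge\frac{100}{8}-\frac14>12. \tag{8}$$

Suppose that $P^{t+1}<2$. Then each of $R_1^{t+1},R_2^{t+1},R_3^{t+1}$ is less than $2$ and at least $S^{t+1}-2P^{t+1}>-12$. The left side of (8) is then at most $12(x_a+x_b)\le12$, a contradiction. □

## E A Counterexample with Alternating Updates

The experiments of Xu et al. (2024a) use alternating updates. In a matrix game with strategies $x^t$ and $y^t$, this means that player 1's regret $r_1^t$ is evaluated at $(x^t,y^t)$ and player 2's regret $r_2^t$ at $(x^{t+1},y^t)$. The published claim fails under this reading too. Let player 1 receive

$$N=\begin{pmatrix}-1&6&3\\2&-3&3\\1&2&5\\0&0&-10\end{pmatrix},$$

and use the schedule from the first paragraph of Section 4.2. The first iteration gives the players the regret vectors $R_1^1=(2,0,2,-4)$ and $R_2^1=(\frac83,-\frac43,-\frac43)$. For $2\le t<T/2$, substitution into $R_i^t=\frac12R_i^{t-1}+r_i^t$ gives the cycle in Table 1.

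Table 1: The alternating run on $N$. An asterisk denotes a negative entry.

| | $t$ even | $t$ odd |
|---|---|---|
| $x^t$ | $(\frac12,0,\frac12,0)$ | $(0,\frac12,\frac12,0)$ |
| $y^t$ | $(1,0,0)$ | $(\frac12,\frac12,0)$ |
| $r_1^t$ | $(-1,2,1,0)$ | $(2,-1,1,-\frac12)$ |
| $R_1^t$ | $(0,2,2,\ast)$ | $(2,0,2,\ast)$ |
| $r_2^t$ | $(0,2,-\frac52)$ | $(2,-2,-2)$ |
| $R_2^t$ | $(\frac43,\frac43,\ast)$ | $(\frac83,-\frac43,\ast)$ |

For $x^*=(0,\frac16,\frac56,0)$ and $y^*=(\frac56,\frac16,0)$, we have $N^\top x^*=(\frac76,\frac76,\frac{14}3)$ and $Ny^*=(\frac16,\frac76,\frac76,0)$. The value is therefore $7/6$. Against $y^*$, no row earns more than the value, and the first row earns one unit less.

Thus $e_1(\bar\sigma_1)$ is at least the average probability of the first row. By Table 1, this is at least $1/8-O(1/T)$, whereas $\epsilon_T\to0$. Averaging $x^{t+1}$ in place of $x^t$ changes that probability by at most $1/T$.

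## F Related Work

The closest guarantees are those for DCFR and its scheduled variants. For $(\alpha,\beta,\gamma)=(\frac32,0,2)$, Brown & Sandholm (2019, Theorem 2) state the bound $6|\mathcal I|\Delta(\sqrt{|\mathcal A|/T}+1/T)$. For $\alpha_t\in[1,5]$, $\beta_t\in[-5,0]$ and $\gamma_t\in[0,U]$, Zhang et al. (2026, Theorem 3.1) state the bound $(U+1)|\mathcal I|\Delta(\frac83\sqrt{|\mathcal A|/T}+2/T)$. The restriction to $\alpha_t\ge1$ throughout the run thus already appears in their work. Taking $s=0$ and $p_T\le(U+1)/T$ in our Theorem 1 gives

$$|\mathcal I|\Delta\Big((U+3)\sqrt{|\mathcal A|/T}+2(U+1)/T\Big).$$

This implies the first bound, and the second whenever $U\ge1/5$. For variants that clip negative regrets to zero, Xu et al. (2024b) use mirror descent to handle regret weights that grow faster than the averaging weights.

Several ingredients of our proof are classical. The squared-norm estimate comes from Blackwell (1956) and Hart & Mas-Colell (2000). The lower bound $-2\Delta$ is from Brown & Sandholm (2019). Reweighting by a non-decreasing sequence underlies their Lemma 1 and the CFR+ analysis of Tammelin et al. (2015), and the estimate $\sum_tw_t\ge T/6$ is in Xu et al. (2024a). Our Lemma 1 is the reduction of Zinkevich et al. (2007) written as identities (see also Farina et al., 2019). Part (b) is proved in the manner of the performance difference lemma (Kakade & Langford, 2002).

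What we add is the direct treatment of erased regret through (6), the resulting bounds, and the counterexamples. We know of no earlier counterexample to the DDCFR theorem. A different gap, caused by alternation in the CFR+ proof, was found by Farina et al. (2019) and repaired by Burch et al. (2019).
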